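# A Short Proof of the Recovery Guarantee for Robust Multi-Channel Hankel Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Alternating Projections (SAP) recovers a multi-channel signal with a low-rank Hankel matrix from a few samples, even when whole columns are corrupted. Its recovery guarantee is the main robust matrix completion theorem in the thesis of Shuai Zhang. This note gives a short, self-contained proof for the same algorithm, threshold and corruption level.

The key step compares the powers of the Hankel error matrix, coefficient by coefficient, with powers of scalar sums. The only concentration estimate then needed is a moment bound for one Poisson variable. The resulting sample bound saves a factor $\log n$ and is linear in the number of channels. The bound printed in the thesis shows no dependence on that number, and an example proves that its constant must depend on it.

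## 1. Introduction

The thesis [1] collects separate results on matrix completion and on neural networks. This note concerns the robust matrix completion theorem of its title, [1, Theorem 6], which first appeared in work of Zhang and Wang [2].

Each step of SAP truncates the singular value decomposition (SVD) of $L^*+E$. Here $L^*$ is the true Hankel matrix, and $E$ combines undetected corruptions with sampling error. The next thresholding step needs an entrywise bound on the result, which calls for row-wise bounds on the powers of $E$. This is the difficult part of the theorem: the powers mix adversarial and random terms, and each sample reappears along a whole anti-diagonal.

The proof below has three lemmas.

1. **Comparison with scalars.** A sample occurs at most once in each row and column of a Hankel matrix. Hence the moments of all powers of $E$ are dominated by moments of one scalar sum per channel.
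2. **One Poisson estimate.** After Poissonization, each sum is an affine function of a Poisson variable. Its moments give both the row-wise bounds and the spectral norm bound.
3. **One self-bounding inequality.** The incoherence of the perturbed singular spaces follows from $\gamma\le 6/5+\gamma/5$. A three-term identity then gives the entrywise bound.

There is no path counting, matrix concentration inequality or series expansion of singular vectors. Mixed products of sparse and random terms never have to be separated.

## 2. Problem Formulation

Let $n\ge2$, $n_c\le n$ and $n_1+n_2=n+1$, and put $c_s=\max(n/n_1,n/n_2)$. For $X=[x_1,\dots,x_n]\in\mathbb C^{n_c\times n}$, let $\mathcal HX\in\mathbb C^{n_cn_1\times n_2}$ have $(i,j)$ block $x_{i+j-1}$. The left inverse $\mathcal H^\dagger$ averages the blocks on each anti-diagonal.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the largest modulus of an entry. The measurements are $M=X^*+S^*$. Write $L^*=\mathcal HX^*$ and $\sigma_k=\sigma_k(L^*)$.

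**Assumption 1.** The matrix $L^*$ has rank $r$, and its compact SVD $U\Sigma V^H$ satisfies
$$\max_i\|e_i^TU\|^2\le\frac{\mu r}{n_cn_1},\qquad \max_j\|e_j^TV\|^2\le\frac{\mu r}{n_2}.$$
No row of $S^*$ has more than $\alpha n$ nonzero entries, where $\alpha\le 1/(840\,\mu c_sr)$.

The constant $1/840$ is the largest one allowed in [1].

**Sampling model.** The model is the one in which the theorem is proved in [1, Appendix B.1]. There are $m\le n_cn$ independent uniform draws from the index set, and $\widehat\Omega$ is the set of observed indices. The operator $\mathcal P_{\widehat\Omega}$ sets all other entries to zero. For a batch $\Omega$ of draws, $\mathcal P_\Omega$ multiplies each entry by the number of times it was drawn in $\Omega$.

If one is instead given a uniformly random set $\widehat\Omega$ of $m$ distinct indices, such draws can be produced from it. Generate $m$ independent uniform indices, and relabel their distinct values by a uniformly random injection into $\widehat\Omega$. The relabelled sequence is again independent and uniform.

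## 3. Related Work

The stagewise induction used here comes from Netrapalli et al. [3] and was adapted to SAP in [2]. The reduction of entrywise bounds to bounds on powers of the error appears in [3] and in Jain and Netrapalli [4]. Cherapanamjeri, Gupta and Jain [5] treat sparse and random errors together, for unstructured matrices, by a combinatorial moment argument. Related series expansions are developed in [6, 7]. Lemma 3 is a compact version of this known reduction, and the supremum in its proof is the device of Rota and Strang [8].

The only earlier proof of the SAP guarantee that I know is that of [1, 2]. It uses six auxiliary lemmas and a symmetric embedding with $n_c$ copies of the Hankel matrix. As described in [1, Appendix B.2], it bounds powers of the error inductively. That induction applies an estimate stated for a fixed matrix to a matrix built from the same samples. Lemma 1 avoids this dependence issue by treating the entire power at once.

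Later robust Hankel guarantees [9, 10, 11] concern other algorithms, and their hypotheses involve the condition number. They do not imply the SAP theorem. A sample bound linear in the number of channels appears in [12] for uncorrupted Hankel tensor completion.

Coefficientwise domination is Cauchy's method of majorants, and Poissonization is standard. Trace moments of random matrices are compared with those of smaller matrices in [13] and with scalar moments in [14]. The new ingredient here is the row-wise comparison in Lemma 1.

## 4. Structured Alternating Projections (SAP) Algorithm

Let $\mathcal T_\xi$ keep the entries of modulus at least $\xi$ and set the others to zero. Let $\mathcal Q_k$ be the rank-$k$ truncated SVD. For an accuracy $0<\varepsilon<4\mu c_sr\sigma_1$, set
$$\eta=\frac{4\mu c_sr}{\sqrt{n_c}\,n},\qquad \varepsilon_0=\frac{\varepsilon}{\eta\sqrt{n_c}\,n},\qquad T=\Big\lceil\log_2\frac{\sigma_1}{\varepsilon_0}\Big\rceil .$$
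These are the parameters of [1], with the logarithm in $T$ taken to base 2, as the proof there requires.

Split the draws into $r(T+1)$ batches $\Omega_{k,t}$ of size $\widehat m=\lfloor m/(r(T+1))\rfloor$, and put $\hat p=\widehat m/(n_cn)$.

**Algorithm 1 (SAP [1, 2]).** Start from $X_0=0$ and $\xi_0=\eta\sigma_1$. For each stage $k=1,\dots,r$:

1. For $t=0,\dots,T$, compute
$$\begin{aligned}
S_t&=\mathcal T_{\xi_t}(M-X_t),\\
W_t&=\mathcal H\big(X_t+\hat p^{-1}\mathcal P_{\Omega_{k,t}}(M-X_t-S_t)\big),\\
\xi_{t+1}&=\eta\big(\sigma_{k+1}(W_t)+2^{-t}\sigma_k(W_t)\big),\\
X_{t+1}&=\mathcal H^\dagger\mathcal Q_k(W_t).
\end{aligned}$$
2. If $\sigma_{k+1}(W_T)\le\varepsilon_0$, return $X=X_{T+1}$ and $S=\mathcal P_{\widehat\Omega}(S_T)$.
3. Otherwise begin the next stage with $X_0=X_{T+1}$ and $\xi_0=\xi_{T+1}$.

The matrix $S_t$ is defined everywhere for the analysis, but the algorithm uses only its observed entries.

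## 5. Recovery Guarantee of SAP

**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds and
$$m\ge C\,n_c\,\mu^2c_s^2r^3\,(T+1)\log(n_cn).\tag{1}$$
Then, with probability at least $1-r(T+1)(n_cn)^{-3}$, Algorithm 1 returns $X$ and $S$ with
$$\|X-X^*\|_F\le\varepsilon,\qquad \|S-\mathcal P_{\widehat\Omega}(S^*)\|_F\le\varepsilon,\qquad \operatorname{Supp}(S)\subseteq\operatorname{Supp}\big(\mathcal P_{\widehat\Omega}(S^*)\big).\tag{2}$$

The complete proof is in Appendix A.

**Remark 1 (Comparison with the thesis).** Theorem 6 of [1] asserts (2), with failure probability at most $rn_cT\log^3(n_cn)/n^2$, when
$$m\ge C_2\,\mu^2r^3\log^2(n)\log(\mu c_sr\sigma_1/\varepsilon).\tag{3}$$
The failure probability in Theorem 1 is smaller. As usual, the last logarithm in (3) is understood to be bounded away from zero, so it has the same order as $T+1$. Also, $\log(n_cn)\le2\log n$.

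Theorem 1 therefore gives the statement of [1] with $C_2=O(n_cc_s^2)$, with a factor $\log n$ to spare. In particular, $C_2$ is absolute whenever $n_cc_s^2=O(\log n)$. The factor $c_s^2$ is already absorbed into $C_2$ in the last line of the proof in [1].

**Remark 2 (The dependence on $n_c$ is necessary).** Take $n_1=n_2$, $S^*=0$, $\varepsilon=1$ and $X^*=b\mathbf 1^T$ with $b\in\{\pm1\}^{n_c}$. Then $\mu=r=1$, $c_s<2$ and $\sigma_1\le n^{3/2}$.

If $m<n_c$, some channel is never observed. For uniformly random $b$, its sign is independent of the observations. Changing that sign moves $X^*$ by $2\sqrt n>2\varepsilon$ in Frobenius norm. Hence every method fails with probability at least $1/2$ for some $b$.

For $n_c=n$ and an absolute $C_2$, however, (3) would allow $m=O(\log^3n)$ with failure probability tending to zero. So (3) is false with a constant independent of $n_c$. The same example shows that the factor $n_c$ in (1) is optimal up to logarithms.

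## 6. Summary

The SAP guarantee follows from a comparison of polynomial coefficients, a scalar Poisson estimate and a short perturbation argument. The proof keeps the corruption tolerance $1/(840\mu c_sr)$, allows fully corrupted columns, and involves no condition number.

## Appendix A. Supplementary Proofs

### A.1 Notations

Put $d=n_cn$, and let $\odot$ be the entrywise product. For $A\in\mathbb C^{n_cn_1\times n_2}$, write
$$\widetilde A=\begin{pmatrix}0&A\\A^H&0\end{pmatrix}.$$
This matrix is Hermitian, and $\|\widetilde A\|=\|A\|$.

Each index $i$ of $\widetilde A$ gets a *type* $\pi(i)$ and a *weight* $w_i$:

- A row of $A$ belonging to channel $c\in\{1,\dots,n_c\}$ has type $c$ and weight $1$.
- A column of $A$ has type $0$ and weight $\sqrt{n_c}$.

The number of indices is at most $\|w\|^2=n_c(n+1)\le2d$.

Let $\Pi=\operatorname{diag}(UU^H,VV^H)$, $\rho=\sqrt{\mu c_sr/d}$ and $u_i=\rho w_i$. Then $\widetilde L^*=\Pi\widetilde L^*\Pi$, and Assumption 1 gives
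$$\|e_i^T\Pi\|\le u_i\ \text{ for all } i,\qquad u_iu_j=\eta/4\ \text{ for a row index } i \text{ and a column index } j.\tag{4}$$

Weyl's inequality, $|\sigma_j(A+B)-\sigma_j(A)|\le\|B\|$, is used throughout.

### A.2 Key Lemmas in Proving Theorem 1

Lemma 1 reduces powers of a random Hankel matrix to scalars. Lemma 2 applies it to one batch of samples. Lemma 3 is deterministic and converts the outcome into an entrywise bound.

**Lemma 1 (Comparison with scalars).** Let $\zeta\in\mathbb R^{n_c\times n}$ have independent entries whose moments of all orders are finite and nonnegative. Fix $F,R\in\mathbb C^{n_c\times n}$ with $\|R\|_\infty\le\xi$ and $\sum_j|F_{cj}|\le f$ for every $c$. Put
$$E=\mathcal H(F+R\odot\zeta),\qquad y_c=f+\xi\sum_{j=1}^n\zeta_{cj},\qquad K=\sqrt{n_c}\,\max_c|y_c|.$$
Let $Y$ be a fixed matrix with $\|e_i^TY\|\le w_i$ for all $i$. Then, for all $i$ and all integers $a,q\ge1$,
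$$\mathbb E\,\|e_i^T\widetilde E^aY\|^{2q}\le w_i^{2q}\;\mathbb E\,K^{2aq}.$$

*Proof.* Let $g$ be a polynomial in the entries of $\zeta$ with scalar or vector coefficients, and let $h$ be one with nonnegative coefficients. Write $g\ll h$ if the norm of each coefficient of $g$ is at most the matching coefficient of $h$.

This relation respects sums and products. Since $\zeta$ is real, $\|g\|^2$ is a polynomial, and $g\ll h$ implies $\|g\|^2\ll h^2$ by Cauchy–Schwarz. Every monomial in $\zeta$ has nonnegative expectation, so
$$g\ll h\quad\Longrightarrow\quad\mathbb E\|g\|^{2q}\le\mathbb E\,h^{2q}.\tag{5}$$

Define polynomials indexed by the types: $v_c^{(0)}=1$, $v_0^{(0)}=\sqrt{n_c}$, and
$$v_c^{(a+1)}=y_c\,v_0^{(a)}\quad(1\le c\le n_c),\qquad v_0^{(a+1)}=\sum_{c=1}^{n_c}y_c\,v_c^{(a)}.\tag{6}$$
We claim that $e_i^T\widetilde E^aY\ll v^{(a)}_{\pi(i)}$. For $a=0$ this is the hypothesis on $Y$.

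Let $Z=F+R\odot\zeta$. Both $Z_{cj}$ and its conjugate are $\ll|F_{cj}|+\xi\zeta_{cj}$. Any sum of these majorants over distinct $j$ is $\ll y_c$. Now expand
$$e_i^T\widetilde E^{a+1}Y=\sum_l\widetilde E_{il}\;e_l^T\widetilde E^aY.$$

- If $i$ has type $c\geq1$, only indices $l$ of type $0$ contribute. Their factors $\widetilde E_{il}$ are entries $Z_{cj}$ with distinct $j$. The sum is therefore $\ll y_cv_0^{(a)}$.
- If $i$ has type $0$, only indices $l$ of types $c\ge1$ contribute. For each $c$, their factors are entries $\overline{Z_{cj}}$ with distinct $j$. The sum is therefore $\ll\sum_cy_cv_c^{(a)}$.

This proves the claim by induction.

Finally, for every value of $\zeta$ we have $|y_c|\le K/\sqrt{n_c}$. Induction in (6) then gives $|v_{\pi(i)}^{(a)}|\le w_iK^a$. Apply (5). ∎

**Lemma 2 (One batch).** Assume (1) and Assumption 1. Fix $\delta>0$ and $0\le\xi\le40\eta\delta$. Fix $F$ and $R$ with $\|R\|_\infty\le\xi$ and $\sum_j|F_{cj}|\le\frac32\alpha n\xi$ for every $c$.

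Let $N_{cj}$ count the occurrences of $(c,j)$ in a batch of $\widehat m$ draws. Put $\zeta_{cj}=N_{cj}/\hat p-1$ and $E=\mathcal H(F+R\odot\zeta)$. Then, with probability at least $1-d^{-3}$,
$$\|E\|\le\delta,\qquad\|e_i^T\widetilde E^a\Pi\|\le\delta^au_i\quad\text{for all } i \text{ and all } a\ge0.\tag{7}$$

*Proof.* Put $\ell=\lceil10\log d\rceil$ and $\lambda=n\hat p=\widehat m/n_c$. For $C$ large enough, (1) gives
$$16\mu c_sr\sqrt{\ell/\lambda}\le1/840.\tag{8}$$
In particular $\lambda\ge4\ell$, because $\mu,c_s,r\ge1$.

*Poissonization.* Take the $N_{cj}$ to be independent Poisson variables of mean $\hat p$. Conditioning on their sum being $\widehat m$ recovers the law of the batch. By Stirling's bound, this event has probability
$$e^{-\widehat m}\,\widehat m^{\widehat m}/\widehat m!\ \ge\ 1/(e\sqrt{\widehat m}).$$
It thus suffices to work in the Poisson model and multiply the failure probability by $e\sqrt d$.

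A centered Poisson variable with parameter $\theta$ has moment generating function $\exp(\theta(e^\tau-1-\tau))$. Its Taylor coefficients are nonnegative, so Lemma 1 applies, with
$$y_c=n\xi\Big(\frac{3\alpha}2+\frac{N_c-\lambda}\lambda\Big),\qquad N_c=\sum_jN_{cj}\sim\text{Poisson}(\lambda).$$

*The scalar estimate.* Let $2\le s\le4\ell$ and $\tau=\sqrt{s/\lambda}\le1$. The inequalities $|x|^s\le(s/(e\tau))^s(e^{\tau x}+e^{-\tau x})$ and $e^{\pm\tau}-1\mp\tau\le\tau^2$ give
$$\mathbb E|N_c-\lambda|^s\le2(s\lambda)^{s/2}.$$
By Minkowski's inequality, the identity $\sqrt{n_c}\,n=4\mu c_sr/\eta$, and (8),
$$\sqrt{n_c}\,\big(\mathbb E|y_c|^s\big)^{1/s}\le\frac\xi\eta\Big(6\alpha\mu c_sr+16\mu c_sr\sqrt{\ell/\lambda}\Big)\le40\delta\cdot\frac7{840}=\frac\delta3.$$
Hence $\mathbb EK^s\le n_c(\delta/3)^s$.

*Powers up to $\ell$.* Both $Y=I$ and $Y=\Pi/\rho$ are admissible in Lemma 1. For $1\le a\le\ell$, choose $q=\lceil\ell/a\rceil$, so that $2\ell\le2aq\le4\ell$. By Markov's inequality, the bound
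$$\|e_i^T\widetilde E^aY\|\le(2\delta/3)^aw_i\tag{9}$$
fails with probability at most $n_c4^{-\ell}$.

Take a union bound over the two matrices $Y$, the $\ell$ values of $a$ and the indices $i$. Since $\ell4^{-\ell}\le e^{-\ell}\le d^{-10}$, the failure probability for the original batch is at most
$$e\sqrt d\cdot2\ell\cdot2d\cdot n_c4^{-\ell}\le4e\,d^{-7.5}\le d^{-3}.$$

*The spectral norm and higher powers.* Suppose that (9) holds throughout. Taking $Y=I$ and $a=\ell$, and using $\|w\|^2\le2d\le(3/2)^\ell$, we get
$$\|E\|^\ell\le\|\widetilde E^\ell\|_F\le(2\delta/3)^\ell\|w\|\le\delta^\ell/\|w\|.$$
Thus $\|E\|\le\delta$.

The row bound in (7) follows from (4) for $a=0$, and from (9) for $1\le a\le\ell$. For $a>\ell$, use $\|\Pi\|\le\|\Pi\|_F\le\rho\|w\|$ to obtain
$$\|\widetilde E^a\Pi\|\le\delta^{a-\ell}\|E\|^\ell\rho\|w\|\le\delta^a\rho\le\delta^au_i.\qquad∎$$

**Lemma 3 (Entrywise error of the truncated SVD).** If $E$ satisfies (7) with $0<\delta\le\sigma_k/6$, then
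$$\|\mathcal Q_k(L^*+E)-L^*\|_\infty\le\frac\eta4\,(\sigma_{k+1}+9\delta).$$

*Proof.* Let $W=L^*+E$, and write $L=\mathcal Q_k(W)=\widehat U\widehat\Sigma\widehat V^H$. Let $P=\operatorname{diag}(\widehat U\widehat U^H,\widehat V\widehat V^H)$, and let $G$ be the pseudoinverse of $\widetilde L$. Then
$$\widetilde L=\widetilde WP,\qquad P=\widetilde WG,\qquad G=PG,\qquad\|G\|=\frac1{\sigma_k(W)}\le\frac1{5\delta}.$$
Consequently
$$P=\Pi\,(\widetilde L^*G)+\widetilde EPG,\qquad\|\widetilde L^*G\|=\|P-\widetilde EG\|\le\frac65.\tag{10}$$

Define
$$\gamma=\sup_{a\ge0}\,\max_i\frac{\|e_i^T\widetilde E^aP\|}{\delta^au_i},$$
which is finite because $\|E\|\le\delta$. Multiplying the identity in (10) on the left by $e_i^T\widetilde E^a$ and using (7) gives $\gamma\le6/5+\gamma/5$. Hence $\gamma\le3/2$.

Put $\Delta=\widetilde L-\widetilde L^*$ and $J=(I-\Pi)\widetilde L=(I-\Pi)\widetilde EP$. Since $J=JP$,
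$$\Delta=\Pi\Delta\Pi+JP+\Pi J^H.$$
The factors satisfy
$$\begin{aligned}
\|\Delta\|&\le\sigma_{k+1}(W)+\|E\|\le\sigma_{k+1}+2\delta,\\
\|e_i^TJ\|&\le\|e_i^T\widetilde EP\|+\|e_i^T\Pi\|\,\|E\|\le\tfrac52\delta u_i,\\
\|Pe_j\|&\le\tfrac32u_j.
\end{aligned}$$
Therefore
$$|\Delta_{ij}|\le u_iu_j\Big(\sigma_{k+1}+2\delta+\frac{15}4\delta+\frac52\delta\Big)\le u_iu_j(\sigma_{k+1}+9\delta),$$
and (4) finishes the proof. ∎

### A.3 Proof of Theorem 1

For $1\le k\le r$, put
$$\delta_{k,t}=\frac{\sigma_{k+1}+2^{-t}\sigma_k}{13}.$$
Then $0<\delta_{k,t}\le\sigma_k/6$ and $\delta_{k,t}\le2\delta_{k,t+1}$. We show that, at the start of iteration $t$ of stage $k$,
$$2\|X_t-X^*\|_\infty\le\xi_t,\qquad0<\xi_t\le40\eta\delta_{k,t}.\tag{11}$$

**Base Case.** By (4), $\|X^*\|_\infty=\|L^*\|_\infty\le\eta\sigma_1/4$. Also, $\xi_0=\eta\sigma_1\le13\eta\delta_{1,0}$. So (11) holds for $k=1$ and $t=0$.

**Induction over $t$.** Assume (11), and write $\delta=\delta_{k,t}$. Set
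$$R=M-X_t-S_t,\qquad F=S^*-S_t=R+X_t-X^*.$$
Thresholding gives $\|R\|_\infty\le\xi_t$. Outside $\operatorname{Supp}(S^*)$, the entries of $M-X_t$ have modulus at most $\xi_t/2<\xi_t$. Hence
$$\operatorname{Supp}(S_t)\subseteq\operatorname{Supp}(S^*),\qquad\|F\|_\infty\le\tfrac32\xi_t.\tag{12}$$
In particular, each row of $F$ has $\ell_1$ norm at most $\frac32\alpha n\xi_t$.

With $\zeta$ formed from the batch $\Omega_{k,t}$ as in Lemma 2,
$$W_t=\mathcal H(X_t+R+R\odot\zeta)=L^*+\mathcal H(F+R\odot\zeta).$$
Condition on the earlier batches, which fixes $F$, $R$ and $\xi_t$. By Lemma 2, $E=W_t-L^*$ satisfies (7) except with probability $d^{-3}$.

On that event, Weyl's inequality gives $|\xi_{t+1}/\eta-13\delta|\le2\delta$. Since $\mathcal H^\dagger$ averages entries and $\sigma_{k+1}\le13\delta$, Lemma 3 gives $\|X_{t+1}-X^*\|_\infty\le\frac\eta4\cdot22\delta$. Together,
$$2\|X_{t+1}-X^*\|_\infty\le11\eta\delta\le\xi_{t+1}\le15\eta\delta.\tag{13}$$
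As $15\delta\le30\delta_{k,t+1}$, this proves (11) for $t+1$.

**Induction over $k$.** At the end of stage $k$, write $\delta=\delta_{k,T}$. The choice of $T$ and Weyl's inequality give
$$13\delta\le\sigma_{k+1}+\varepsilon_0,\qquad|\sigma_{k+1}(W_T)-\sigma_{k+1}|\le\delta.\tag{14}$$

*Case 1: $\sigma_{k+1}(W_T)>\varepsilon_0$.* Then (14) gives $6\delta<\sigma_{k+1}$, so $k<r$. By (13),
$$\xi_{T+1}\le\tfrac52\eta\sigma_{k+1}\le40\eta\delta_{k+1,0}.$$
Thus the next stage starts with (11).

*Case 2: $\sigma_{k+1}(W_T)\le\varepsilon_0$.* The algorithm returns, and (14) gives $6\delta\le\varepsilon_0$. Note that $\sqrt d\,\eta\varepsilon_0=\varepsilon/\sqrt n\le\varepsilon$. By (13),
$$\|X-X^*\|_F\le\sqrt d\cdot\tfrac{11}2\eta\delta\le\varepsilon.$$
By (11) and (12) at $t=T$, the matrix $S^*-S_T$ has at most $\alpha d$ nonzero entries, each of modulus at most $60\eta\delta$. Therefore
$$\|S-\mathcal P_{\widehat\Omega}(S^*)\|_F\le\sqrt{\alpha d}\cdot60\eta\delta\le10\sqrt\alpha\,\varepsilon\le\varepsilon.$$
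The support inclusion in (2) follows from (12).

Case 1 cannot occur at $k=r$, so the algorithm returns after at most $r(T+1)$ iterations. Each iteration has conditional failure probability at most $d^{-3}$. Hence (2) holds with probability at least $1-r(T+1)d^{-3}$. ∎
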